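# Analysis of Round-Robin Neighbor Selection in the Reduced-Communication Diffusion LMS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**: In the reduced-communication diffusion least mean-square (RC-DLMS) algorithm, each node draws the neighbors it consults afresh at every iteration. We ask whether it may instead cycle through its neighbor list, which uses every link with the same frequency. In general, it may not. We take identical nodes, symmetric weights, and one consulted neighbor per iteration, and study the network gain, the factor by which cooperation reduces the steady-state mean-square deviation. For small step-sizes, random selection has a gain proportional to the number $K$ of nodes on every bounded-degree network. For chain networks, built by repeating a cell along a line, we prove a dichotomy. Either every round-robin schedule has a gain proportional to $K$, or independently shuffled neighbor lists have a gain that stays bounded in probability as $K$ grows. The path is of the first kind. Ladders and tubes are of the second kind for every combination weight, and so are all regular chains of degree at least three for all but finitely many weights. Under mirror symmetry, the collapse is uniform in the step-size. On trees whose internal nodes have a common degree of at least three, the expected gain is $O(K^{1-\delta})$ for some $\delta>0$.

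## 1. Introduction

Diffusion strategies let a network estimate a common parameter vector through local adaptation and local averaging [1]. Their main benefit is noise reduction. With identical nodes, symmetric weights, and a small step-size, the diffusion LMS (DLMS) algorithm has $1/K$ times the steady-state mean-square deviation (MSD) of an isolated node [2].

The RC-DLMS algorithm of Arablouei, Werner, Doğançay, and Huang [3] saves communication by letting each node consult a fixed number of neighbors per iteration. The analysis in [3] takes the selections to be random and independent over time. An implementer could well prefer round-robin selection, in which a node steps cyclically through its neighbor list. This keeps the cost and all link frequencies unchanged, needs no random numbers at run time, and bounds the time between two uses of a link. Cyclic selection of vector entries is already used in partial diffusion [4]. It is natural to expect that cyclic selection of neighbors is harmless too.

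The existing results concern either random or specially designed networks. Zhao and Sayed [5] quantify the MSD caused by independent random topologies on a network of fixed size. Frasca and Hendrickx [6] show that random single-neighbor averaging has a mean-square error of order $1/K$ when it preserves the average in expectation. On the negative side, Olshevsky and Tsitsiklis [7] design graph sequences on which averaging is exponentially slow. The closest result to ours is by Wang, He, Alghunaim, and Yuan [8]. They define an effective node count for periodic networks and construct a period-two digraph on which stochastic Push-Pull loses its linear speedup. In their example, all nodes listen to two alternating hubs. These constructions do not tell us what happens for a typical schedule on a given undirected network.

The mechanism we find has relatives in physics and probability. Periodic driving can move a particle even though the mean force is zero [9], except under special no-pumping conditions [10]. A walk in a one-dimensional random potential localizes, as shown by Sinai [11] and Golosov [12]. For walks on strips, Bolthausen and Goldsheid [13] prove localization on the scale $\log^2 t$ under a nonzero-drift condition, and Dolgopyat and Goldsheid [14] treat bounded potentials. Random asymmetric bonds similarly localize a mass-exchange model in [15]. We borrow the notions of potential and valley and the drift criterion from these works. Since we need concentration on a bounded number of nodes, we prove the required estimates directly. In our setting, the weights are symmetric and the potential is created by the order of the neighbor lists alone.

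In this paper, we show that round-robin selection can destroy the benefit of a large network, and that it does so for typical schedules. We first bound the gain of random selection, as a baseline (*T1*). We then prove the dichotomy for chain networks (*T2*), extend the collapse to all small step-sizes (*T3*), and determine which alternative holds for large classes of chains (*T4*). Finally, we prove a polynomial loss on trees (*T5*).

## 2. Algorithm description

### 2.1. Reduced-communication diffusion least mean-square algorithm

Consider a connected undirected network of $K\ge2$ nodes. Node $k$ has the open neighborhood $\mathcal N_k$ and the degree $d_k=|\mathcal N_k|\le\Delta$. At time $n$, it observes $\mathbf x_{k,n}\in\mathbb R^L$ and $y_{k,n}=\mathbf x_{k,n}^T\mathbf h+v_{k,n}$, where $\mathbf h$ is unknown.

We give every link the same weight $c$. The maximum-degree rule $c=1/(\Delta+1)$ is an example, but the analysis holds for any $c\in(0,1)$. When node $k$ consults a single neighbor $\sigma_k(n)\in\mathcal N_k$, the RC-DLMS algorithm [3] reads

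$$\mathbf z_{k,n}=\mathbf w_{k,n-1}+\mu\mathbf x_{k,n}\big(y_{k,n}-\mathbf x_{k,n}^T\mathbf w_{k,n-1}\big),$$

$$\mathbf w_{k,n}=(1-c)\,\mathbf z_{k,n}+c\,\mathbf z_{\sigma_k(n),n}. \tag{1}$$

We denote the $K\times K$ row-stochastic combination matrix in (1) by $\mathbf B_n$.

### 2.2. Random and round-robin selection

Under *random selection*, the $\sigma_k(n)$ are uniform on $\mathcal N_k$ and independent over $k$ and $n$. This is the scheme of [3].

Under *round-robin selection*, $\sigma_k$ has period $d_k$ and takes each value in $\mathcal N_k$ once per period. We call $\sigma_k$ the *list* of node $k$, and the collection of lists a *schedule*. An *uncoordinated schedule* is obtained when each node picks one of its $d_k!$ lists uniformly and independently, once and for all.

The time average of $\mathbf B_n$ under any schedule equals $E[\mathbf B_n]$ under random selection.

## 3. Performance analysis

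### 3.1. Assumptions

*A1*: The regressors are i.i.d. over $k$ and $n$ with finite fourth moments. The matrix $\mathbf R=E[\mathbf x_{k,n}\mathbf x_{k,n}^T]$ has positive eigenvalues $\lambda_1,\dots,\lambda_L$.

*A2*: The noise is i.i.d. over $k$ and $n$ and independent of the regressors. It has zero mean and variance $\zeta^2>0$.

*A3*: The selections are independent of the data, and the initial estimates are deterministic.

The symbols $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $c$, $\Delta$, the data distribution, and the chain introduced in Section 3.5. They never depend on $K$, $\mu$, or the schedule. We write $f\asymp g$ for $\kappa g\le f\le Cg$.

### 3.2. Network update equation and network gain

Let $\check{\mathbf w}_{k,n}=\mathbf w_{k,n}-\mathbf h$. Let $\eta_k$ be the upper limit of the time averages of $E\|\check{\mathbf w}_{k,n}\|^2$, let $\eta=K^{-1}\sum_k\eta_k$, and let $\eta^{\rm nc}$ be the same quantity without cooperation. We define the *network gain* and its small-step-size limit as

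$$G=\eta^{\rm nc}/\eta,\qquad G^0=\lim_{\mu\to0}G.$$

Under round-robin selection, the MSD is evaluated for the given schedule. Hence, $G$ and $G^0$ are random variables when the schedule is uncoordinated.

The errors obey

$$\check{\mathbf w}_{k,n}=\sum_j\mathbf B_n(k,j)\big[(\mathbf I-\mu\mathbf R)\check{\mathbf w}_{j,n-1}+\mu\mathbf s_{j,n}\big],$$

$$\mathbf s_{j,n}=\mathbf x_{j,n}v_{j,n}+(\mathbf R-\mathbf x_{j,n}\mathbf x_{j,n}^T)\check{\mathbf w}_{j,n-1}.$$

Condition on the selections. The $\mathbf s_{j,n}$ are then centered and mutually uncorrelated. With $\boldsymbol\Phi_{n,t}=\mathbf B_n\cdots\mathbf B_{n-t+1}$, we obtain, up to a geometrically decaying transient,

$$E\|\check{\mathbf w}_{k,n}\|^2=\mu^2\sum_{t=0}^{n-1}\sum_j\boldsymbol\Phi_{n,t+1}(k,j)^2\,E\|(\mathbf I-\mu\mathbf R)^t\mathbf s_{j,n-t}\|^2. \tag{2}$$

Put $\varepsilon_n=\max_kE\|\check{\mathbf w}_{k,n}\|^2$. The covariance of $\mathbf s_{j,n}$ lies between $\zeta^2\mathbf R$ and $(\zeta^2+\chi\varepsilon_{n-1})\mathbf R$, where $\chi$ depends only on the regressor distribution. Define

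$$\rho_i=(1-\mu\lambda_i)^2,\qquad \gamma=\mu^2\sum_i\frac{\lambda_i}{1-\rho_i}=\sum_i\frac{\mu}{2-\mu\lambda_i}.$$

The rows of $\boldsymbol\Phi_{n,t}$ have norm at most one, so (2) gives $\varepsilon_n\le\varepsilon_0+\gamma(\zeta^2+\chi\max_{r<n}\varepsilon_r)$. If $\gamma\chi<1$, the sequence $\varepsilon_n$ is therefore bounded, and (2) then gives $\limsup\varepsilon_n\le\gamma\zeta^2/(1-\gamma\chi)$. Thus, the covariance of $\mathbf s_{j,n}$ is asymptotically between $\zeta^2\mathbf R$ and $\zeta^2\mathbf R/(1-\gamma\chi)$, uniformly over networks and selections.

Let $q_k(t)$ be the time average over $n$ of $E\sum_j\boldsymbol\Phi_{n,t}(k,j)^2$, and let $q(t)=K^{-1}\sum_kq_k(t)$. Without cooperation, $q_k(t)=1$. Consequently, there is a $\mu_0\le1/2$, depending only on the data distribution, such that for $\mu\le\mu_0$

$$\frac1G=\big(1+O(\mu)\big)\sum_{i=1}^L\theta_i\,\frac1K\sum_kF_k(\rho_i),\qquad F_k(\rho)=(1-\rho)\sum_{t\ge0}\rho^tq_k(t+1). \tag{3}$$

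Here, the weights $\theta_i=\mu/[\gamma(2-\mu\lambda_i)]\ge1/(2L)$ sum to one, $1-\rho_i\asymp\mu$, and the prefactor lies in $[1/2,2]$. We assume $\mu\le\mu_0$ from now on. If $q(t)$ converges, (3) gives $G^0=1/q(\infty)$.

### 3.3. Random selection

*T1*: Under random selection, $G\ge\kappa\min\{K,\mu^{-1/2}\}$ on every network of maximum degree $\Delta$.

*Proof*: We combine the argument of [6] with a Nash inequality. Fix a node $j$, let $\mathbf u_t=\mathbf B_t\cdots\mathbf B_1\mathbf e_j\ge0$, where $\mathbf e_j$ is the $j$th unit vector, and define

$$e_t=E\sum_kd_ku_{t,k}^2,\qquad m_t=\sum_kd_ku_{t,k},\qquad D_t=\sum_k\sum_{l\in\mathcal N_k}(u_{t,k}-u_{t,l})^2.$$

The identity $((1-c)a+cb)^2=(1-c)a^2+cb^2-c(1-c)(a-b)^2$ yields

$$e_t-e_{t+1}=c(1-c)E[D_t].$$

The sequence $m_t$ is a martingale. Since the nodes select independently, its conditional variance per step is at most $\Delta c^2D_t$. Summing over time and using $e_0=m_0=d_j$, we get

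$$E[m_t^2]\le d_j^2+\frac{\Delta c}{1-c}\,d_j. \tag{4}$$

For an integer $1\le r\le K$, take a connected set of $r$ nodes containing a maximizer of $\mathbf u_t$. One of its nodes has a value of at most $m_t/r$, so $\max_ku_{t,k}\le m_t/r+\sqrt{rD_t}$. Hence,

$$\sum_kd_ku_{t,k}^2\le m_t\max_ku_{t,k}\le 2m_t^2/r+r^2D_t/4.$$

With $A=2\Delta^2/(1-c)$, this gives $e_t\le A/r+Cr^2(e_t-e_{t+1})$. As long as $e_t\ge2A/K$, we may choose $r=\lceil2A/e_t\rceil$. We obtain $e_t-e_{t+1}\ge\kappa e_t^3$, and so $e_{t+1}^{-2}\ge e_t^{-2}+\kappa$. As $e_t$ is nonincreasing, $e_t\le C(K^{-1}+t^{-1/2})$ for $t\ge1$.

Now, $q(t)$ is the average over $j$ of $E\|\mathbf u_t\|^2\le e_t$. Substituting into (3) proves the claim. ∎

Since $E[D_t]\to0$, the proof also shows that

$$q(\infty)=\Big(\sum_kd_k\Big)^{-2}\sum_j\lim_{t\to\infty}E[m_t^2]. \tag{5}$$

### 3.4. Round-robin selection as a Markov chain

Let $T$ be a common multiple of the degrees. We call $s=-n \bmod T$ the *slot* of iteration $n$ and henceforth write $\sigma_k(s)$ for the neighbor consulted in slot $s$. This reversal of time maps lists bijectively to lists.

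Consider the walk on the states $(k,s)$ that moves to $(k,s+1)$ with probability $1-c$ and to $(\sigma_k(s),s+1)$ with probability $c$. Denote its transition matrix by $P$. The data no longer appear, so we use $x,y,z$ for states. The rows of $\boldsymbol\Phi_{n,t}$ are the $t$-step distributions of this walk, which gives

$$q_k(t)=\frac1T\sum_s\sum_yP^t\big((k,s),y\big)^2. \tag{6}$$

The walk is irreducible with period $T$. Its stationary distribution $\pi$ gives mass $1/T$ to each slot. Therefore,

$$G^0=\frac1{T\sum_y\pi(y)^2}. \tag{7}$$

The walk can wait for the right slot, jump, and wait again. Combined with $\pi(y)\ge\pi(x)P^t(x,y)$, this yields a remark that we use repeatedly.

*R1*: If $k$ and $l$ are equal or adjacent, the walk can go from any state of $k$ to any state of $l$ within $2T$ steps, without visiting other nodes, with probability at least $\kappa$. In particular, $\pi(k,s)\asymp\pi(l,s')$.

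### 3.5. Potential of a chain network

A *chain* consists of copies of a finite connected graph, called cells and indexed by the integers. Every two consecutive cells are joined by the same nonempty pattern of links, and there are no other links. The chain is *mirror-symmetric* if some automorphism maps cell $i$ onto cell $-i$ for every $i$.

The network $\Gamma_N$ is the part of the chain formed by cells $1,\dots,N$, where $N\ge2$. Thus, $K\asymp N$. We fix $T=\Delta!$. Let $\omega_i$ collect the lists of cell $i$ in the infinite chain. An uncoordinated schedule on $\Gamma_N$ consists of i.i.d. variables $\omega_2,\dots,\omega_{N-1}$ and independent lists for the two end cells. We extend the $\omega_i$ to an i.i.d. sequence over all integers.

Pick a state $x_i$ in each cell and define the *potential* $V_i=\log\pi(x_i)$. By *R1*, $\pi\asymp e^{V_i}$ on cell $i$. We first show that differences of the potential are essentially local.

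*L1*: For $a\le b$, there is a function $U_{a,b}$ of $\omega_{a+1},\dots,\omega_{b-1}$, which does not depend on $N$ and commutes with shifts, such that

$$|V_b-V_a-U_{a,b}|\le C\qquad(1\le a\le b\le N). \tag{8}$$

*Proof*: Set $U_{a,a}=0$. For $a<b$, let $r_{a,b}$ be the largest probability, over starting states in cell $a+1$, of reaching cell $b$ before cell $a$. Define $r_{b,a}$ symmetrically and set $U_{a,b}=\log(r_{a,b}/r_{b,a})$.

Let $p_{a,b}$ be the probability that the walk from $x_a$ hits $x_b$ before returning to $x_a$, and define $p_{b,a}$ likewise. We have $\pi(x_a)p_{a,b}=\pi(x_b)p_{b,a}$, since both sides equal the long-run frequency of round trips between the two states. It therefore suffices to show that $p_{a,b}\asymp r_{a,b}$; the other direction is symmetric.

For the lower bound, the walk follows a shortest route within cells $a$ and $a+1$ to the maximizing state, reaches cell $b$ before cell $a$, and moves to $x_b$ inside cell $b$. The first and last stages have probability at least $\kappa$ by *R1*.

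For the upper bound, the expected number of visits to a state $z$ before the return to $x_a$ is $\pi(z)/\pi(x_a)$. The expected number of visits to cell $a$ is thus at most $C$. Each is followed by a direct passage to cell $b$ with probability at most $r_{a,b}$. ∎

By (8), $U_{a,e}=U_{a,b}+U_{b,e}+O(1)$ for $a\le b\le e$ and every schedule. Taking expectations and applying Fekete's lemma, we find a number $\beta$ such that

$$E[U_{a,b}]=\beta(b-a)+O(1).$$

On a mirror-symmetric chain, $U_{a,b}$ has a symmetric distribution, so $\beta=0$.

For a cell $a$ and a horizon $n$, define the martingales

$$M_j^+=E[U_{a,a+n}\mid\omega_{a+1},\dots,\omega_{a+j}]-E[U_{a,a+n}],$$

$$M_j^-=E[U_{a-n,a}]-E[U_{a-n,a}\mid\omega_{a-1},\dots,\omega_{a-j}],\qquad 0\le j\le n.$$

They are independent of each other. In the decomposition $U_{a,a+n}=U_{a,a+j}+U_{a+j,a+n}+O(1)$, the first term is determined by the conditioning and the second is independent of it. Hence, $M_j^+=U_{a,a+j}-\beta j+O(1)$, and similarly $M_j^-=-U_{a-j,a}+\beta j+O(1)$. It follows that both martingales have increments bounded by $C$ and that, inside $\Gamma_N$,

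$$V_{a\pm j}-V_a=M_j^\pm\pm\beta j+O(1). \tag{9}$$

None of these bounds depends on $n$.

### 3.6. Dichotomy for chain networks

*T2*: For every chain and every $c\in(0,1)$, exactly one of the following holds.

(i) Every schedule on every $\Gamma_N$ has $G^0\ge\kappa K$.

(ii) The uncoordinated schedule satisfies $E[\sqrt{G^0}]\le C$ for every $N$.

We call the chain *neutral* in case (i) and *pumping* in case (ii). The proof shows that it is neutral exactly when $U_{a,b}$ is bounded over all $a$, $b$, and schedules.

*Proof*: The alternatives exclude each other. If $U$ is bounded, then $\pi\asymp1/K$ by (8), and (7) gives (i). Suppose that $U$ is unbounded. For an interval $J$ of cells, put

$$Z_J=\sum_{a\in J}\exp\big(V_a-\max_JV\big).$$

By (7) and *R1*, $\sqrt{G^0}\le1/\max\pi\le CZ_{[1,N]}$. It suffices to prove that

$$E[Z_J]\le C\quad\text{for every }J. \tag{10}$$

We start from

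$$E[Z_J]\le\sum_{h=0}^\infty e^{-h}\sum_{a\in J}\Pr\big(\max_JV\le V_a+h+1\big). \tag{11}$$

If $\beta>0$, let $n$ be the distance from $a$ to the right end of $J$. The event in (11) implies $M_n^+\le h+C-\beta n$. By Azuma's inequality, its probability is at most $e^{-\kappa n}$ once $n\ge C(1+h)$. The inner sum in (11) is then at most $C(1+h)$, which proves (10). The case $\beta<0$ is symmetric.

Now let $\beta=0$, and let $M$ be either martingale. Since $U$ is unbounded, there are a length $\ell$ and a pattern of lists for which $|U_{0,\ell}|$ exceeds the sum of all the $O(1)$ errors above by one. Whenever the next cells carry this pattern, $|M_{j+\ell}-M_j|\ge1$. This happens with conditional probability at least $\kappa$. By orthogonality of martingale increments,

$$E\big[(M_{j+m}-M_j)^2\mid\text{past}\big]\ge\kappa m\qquad(m\ge\ell). \tag{12}$$

We claim that

$$\Pr\big(\max_{j\le n}M_j\le h\big)\le C(1+h)/\sqrt{n+1}\qquad(h\ge0). \tag{13}$$

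We may assume $n\ge\ell$. Let $Y_i=M_{i\ell}$, and let $\tau$ be the first $i$ with $Y_i\notin[-\sqrt n,h]$, capped at $\lfloor n/\ell\rfloor$. Then, $E[Y_\tau]=0$ and $-\sqrt n-C\le Y_\tau\le h+C$. These facts and (12) give

$$\Pr(Y_\tau<-\sqrt n)\le\frac{h+C}{\sqrt n},\qquad \kappa E[\tau]\le E[Y_\tau^2]\le(h+C)(\sqrt n+C).$$

On the event in (13), either $Y_\tau<-\sqrt n$ or $\tau=\lfloor n/\ell\rfloor$. Markov's inequality completes the proof of (13).

Finally, apply (9) and (13) to the two independent sides of $a$. The inner sum in (11) is at most

$$C(1+h)^2\sum_{i=1}^{|J|}\frac1{\sqrt{i(|J|+1-i)}}\le C(1+h)^2.$$

This proves (10). ∎

### 3.7. Steady-state mean-square deviation at a fixed step-size

In *T2*, the step-size tends to zero before the network grows. The next result shows that the collapse does not depend on this order of limits.

*T3*: On a mirror-symmetric pumping chain, the uncoordinated schedule satisfies, for all $N$ and all $\mu\le\mu_0$,

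$$E[\eta]\ge\kappa\,\eta^{\rm nc},\qquad \Pr(G>C)\le C\,\frac{\log^2(1/\mu)}{K}.$$

By comparison, *T1* gives $\eta\le C(K^{-1}+\sqrt\mu)\,\eta^{\rm nc}$ under random selection.

*Proof*: Put $\rho=\rho_1$ and $H=-\log(1-\rho)$. Since $q_k(1)\ge1/2$, (3) gives $G\le Ce^H$. We may therefore assume that $H$ exceeds a large constant. Recall that $\beta=0$.

*Step 1: A cell lies in a valley with probability at least $\kappa$.* Consider the increment $Y$ of $M^+$ or $M^-$ over a block of $m\ge\ell$ steps, conditionally on the past. It has zero mean, $E[Y^2]\ge\kappa m$ by (12), and $E[Y^4]\le Cm^2$ by Azuma's inequality. Hölder's inequality gives

$$E[\max(-Y,0)]=\tfrac12E|Y|\ge\kappa\sqrt m.$$

By the Paley–Zygmund inequality, there are constants $\alpha_1,p>0$ with $\Pr(Y\le-\alpha_1\sqrt m)\ge2p$. By Doob's inequality, there is a constant $\alpha_2$ such that the martingale moves more than $\alpha_2\sqrt m$ from its value at the start of the block with probability at most $p$. Call the block *descending* if the first event occurs and the second does not. This has conditional probability at least $p$.

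Take $m=\lfloor(H/16\alpha_2)^2\rfloor$ and a constant integer $r$ with $r\alpha_1\sqrt m\ge3H$. Fix a cell $a$, use the horizon $rm$, and let $J=[a-rm,a+rm]\cap[1,N]$. With probability at least $p^{2r}$, the first $r$ blocks on both sides of $a$ are descending. By (9), the following then hold.

(a) If $j\in J$ and $i$ lies between $a$ and $j$, then $V_j-V_i\le H/4$.

(b) At each endpoint of $J$ that is not an end of $\Gamma_N$, the potential is at most $V_a-2H$.

Let $\tilde Z_J\asymp Z_J$ be obtained from $Z_J$ by replacing $V_{a\pm j}-V_a$ with $M_j^\pm$. By (10), $\tilde Z_J$ exceeds a suitable constant with probability at most $p^{2r}/2$. Call $a$ *good* if all $2r$ blocks are descending and $\tilde Z_J$ does not exceed this constant. This event has probability at least $p^{2r}/2$ and depends only on the $\omega_i$ with $|i-a|\le rm$.

*Step 2: $F_k(\rho)\ge\kappa$ at every node of a good cell.* Let $x$ be a state of the good cell $a$. Let $b$ maximize $V$ on $J$, and put $y=x_b$. Identifying $J$ with its set of states, we have $\pi(J)\le C\pi(y)$. Define the probability distribution

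$$\nu=(1-\rho)\sum_{t\ge0}\rho^tP^t(x,\cdot).$$

To leave $J$, the walk must visit an endpoint cell described in (b). Because $P^t(x,z)\le\pi(z)/\pi(x)$, it is in such a cell at any given time with probability at most $Ce^{-2H}$. Hence, $P^t(x,J^c)\le Cte^{-2H}$ and $\nu(J^c)\le Ce^{-H}\le1/2$.

The density $g=\nu/\pi$ satisfies

$$g=(1-\rho)\,\mathbf 1_x/\pi(x)+\rho P^*g, \tag{14}$$

where $P^*$ is the stochastic matrix of the time-reversed walk. At any state other than $x$, (14) gives $g\le\rho\max g$. So, $g$ is largest at $x$, and

$$g(x)\ge\frac{\nu(J)}{\pi(J)}\ge\frac{\kappa}{\pi(y)}. \tag{15}$$

Multiplying (14) by $\pi g$ and summing gives

$$\frac12\sum_{z,z'}\pi(z)P(z,z')\big(g(z)-g(z')\big)^2\le\frac{1-\rho}{\rho}\,g(x)\le Ce^{-H}g(x).$$

By *R1*, there is a self-avoiding route from $x$ to $y$ through the cells between $a$ and $b$. It has at most $CH^2$ steps. By (a), each step has $\pi(z)P(z,z')\ge\kappa e^{-H/4}\pi(y)$. The Cauchy–Schwarz inequality along this route and (15) yield

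$$\big(g(x)-g(y)\big)^2\le CH^2e^{-3H/4}\,\frac{g(x)}{\pi(y)}\le CH^2e^{-3H/4}g(x)^2.$$

For large $H$, it follows that $g(y)\ge g(x)/2$, and therefore $\nu(y)\ge\kappa$. By Jensen's inequality,

$$(1-\rho)\sum_{t\ge0}\rho^tP^t(x,y)^2\ge\nu(y)^2\ge\kappa.$$

This holds for every state $x$ of cell $a$. With (6), we get $F_k(\rho)\ge\kappa-e^{-H}\ge\kappa/2$.

*Step 3: Averaging over cells.* By (3) and Step 2, $1/G$ is at least $\kappa$ times the fraction of good cells. This fraction has mean at least $\kappa$. Its variance is at most $CH^2/N$, because cells more than $2rm$ apart are good independently. The first claim follows by taking expectations, and the second by Chebyshev's inequality and $H\le C\log(1/\mu)$. ∎

### 3.8. Neutral and pumping chains

It remains to decide which alternative of *T2* holds. Let $\psi$ be a function on the nodes of the chain that equals the cell index plus a shift-invariant function and satisfies

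$$\sum_{l\in\mathcal N_k}\big(\psi(l)-\psi(k)\big)=0\quad\text{for all }k.$$

Such a function exists. The shift-invariant part solves a Poisson equation on a finite connected graph, and the source term sums to zero because each link between cells is counted once in each direction.

*T4*: (a) The path is neutral for every $c$.

(b) Suppose that every node has $u\ge1$ neighbors in each adjacent cell and $w\ge1$ neighbors in its own cell. Then, the chain is pumping for every $c$.

(c) Suppose that there are adjacent nodes $j_0,k_0$ with $\gcd(d_{j_0},d_{k_0})>1$, and that $k_0$ has two neighbors $l,l'\ne j_0$ with $\psi(l)\ne\psi(l')$. Then, the chain is pumping for all but finitely many $c$.

Part (b) covers the ladder and every tube formed as the product of a path and a cycle. These are mirror-symmetric, so *T3* applies to them as well.

Part (c) covers every regular chain of degree at least three. Indeed, $\psi$ is harmonic and not constant, so some node has two neighbors with different values, and any third neighbor serves as $j_0$. Thus, apart from finitely many weights for each chain, the path is the only neutral regular chain. Part (c) also covers square-grid strips of width at least two, with $j_0$ and $k_0$ on the same boundary line.

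*Proof of (a)*: Here, $T=2$. Denote the states of an interior node by $(k,{\rm L})$ and $(k,{\rm R})$, according to the neighbor consulted. The stationary flows across a link are equal in both directions, so

$$\pi(k,{\rm R})=\pi(k+1,{\rm L})=:f_k.$$

Let $\iota_k=1$ if $k$ and $k+1$ consult each other in the same slot, and $\iota_k=0$ otherwise. Away from the ends, the balance equation at $(k,{\rm R})$ is

$$f_k=(1-c)f_{k-1}+c\,\iota_{k-1}f_{k-1}+c(1-\iota_k)f_k.$$

Hence, $(1-c+c\iota_k)f_k$ does not depend on $k$. Together with *R1* at the ends, this gives $\pi\asymp1/K$. ∎

For (b) and (c), consider a schedule of the infinite chain that is invariant under a shift by some number of cells. Modulo this shift, the walk is finite and irreducible, with a stationary distribution $\hat\pi$. Define its *drift* $v$ as the mean change of the cell index per step under $\hat\pi$.

*L2*: On a neutral chain, every such schedule has $v=0$.

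*Proof*: Use the schedule in cells $2,\dots,N-1$ of $\Gamma_N$. Since $U$ is bounded, the end cells have mass $O(1/N)$. Fold $\pi$ modulo the shift. The folded vector satisfies the stationarity equations up to $O(1/N)$, so it converges to $\hat\pi$. The stationary mean change of the cell index on $\Gamma_N$ is exactly zero, and it converges to $v$. ∎

*Proof of (b)*: Let $d=2u+w$ and $\phi=s-i\bmod d$, where $s$ is the slot and $i$ is the cell. Let every node consult its right neighbors for $0\le\phi<u$, its left neighbors for $u\le\phi<2u$, and the neighbors in its own cell otherwise.

Along the walk, $\phi$ is itself a Markov chain. It stays fixed on a jump to the right, advances by two on a jump to the left, and advances by one in all other cases. As $w\ge1$, no value in $\{0,\dots,u-1\}$ is ever skipped. One full turn of $\phi$ therefore contains $uc/(1-c)$ right jumps on average. Each of the $u$ left values is visited at most once, so the turn contains at most $uc$ left jumps on average. Thus, $v>0$, and *L2* applies. ∎

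*Proof of (c)*: Consider schedules that are invariant under a shift by three cells, so that the quotient network is a simple graph. Put $\delta_k(s)=\psi(\sigma_k(s))-\psi(k)$. The increments of a function on the quotient have zero stationary mean, so

$$v=c\sum_{k,s}\hat\pi(k,s)\,\delta_k(s),\qquad\text{where}\quad\sum_{s=0}^{T-1}\delta_k(s)=0.$$

The stationarity equations read

$$\hat\pi(k,s+1)-\hat\pi(k,s)=c\Big[\sum_{j\in\mathcal N_k}\hat\pi(j,s)\mathbf 1\{\sigma_j(s)=k\}-\hat\pi(k,s)\Big]. \tag{16}$$

As $c\to0$, every limit point of $\hat\pi$ is constant in $s$. Summing (16) over $s$ shows that it is stationary for the simple random walk. Hence, $\hat\pi(k,s)\to d_k/D$, where $D=T\sum_kd_k$. Subtracting $\hat\pi(k,0)$ from $\hat\pi(k,s)$ in the formula for $v$ and using (16), we obtain

$$\lim_{c\to0}\frac{Dv}{c^2}=Q:=\sum_k\sum_{0\le r<s<T}\delta_k(s)\Big[\sum_{j\in\mathcal N_k}d_j\mathbf 1\{\sigma_j(r)=k\}-d_k\Big].$$

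Take a schedule with $\sigma_{j_0}(0)=k_0$, $\sigma_{k_0}(1)=l$, and $\sigma_{k_0}(2)=l'$. Consider two modifications: exchanging entries 0 and 1 in the list of $j_0$, and exchanging entries 1 and 2 in the list of $k_0$. Form the mixed second difference of $Q$ over the four resulting schedules.

Only the terms involving both lists can contribute. The term with $(k,j)=(j_0,k_0)$ does not, because the slots in which $k_0$ consults $j_0$ never change. In the term with $(k,j)=(k_0,j_0)$, the first modification lowers $\#\{0\le r<s:\sigma_{j_0}(r)=k_0\}$ by $\mathbf 1\{s\equiv1\bmod d_{j_0}\}$. The second lowers $\delta_{k_0}(s)$ by

$$\big(\psi(l)-\psi(l')\big)\big(\mathbf 1\{s\equiv1\bmod d_{k_0}\}-\mathbf 1\{s\equiv2\bmod d_{k_0}\}\big).$$

Since the two degrees have a common factor, no $s$ satisfies both $s\equiv1\bmod d_{j_0}$ and $s\equiv2\bmod d_{k_0}$. The mixed difference therefore equals

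$$d_{j_0}\big(\psi(l)-\psi(l')\big)\frac{T}{\operatorname{lcm}(d_{j_0},d_{k_0})}\ne0.$$

So, one of the four schedules has $Q\ne0$. Its drift is a nonzero rational function of $c$ and has finitely many zeros. At every other $c$, *L2* shows that the chain is pumping. ∎

### 3.9. Tree networks

The loss is not confined to one-dimensional networks. The next result needs no periodicity and includes trees of exponential growth.

*T5*: For every $d\ge3$ and $c\in(0,1)$, there is a $\delta>0$ such that, on every tree whose degrees all lie in $\{1,d\}$, the uncoordinated schedule satisfies $E[G^0]\le CK^{1-\delta}$.

*Proof*: Take $T=d$. For a connected set $S$ of nodes, let $\pi(S)$ and $W(S)$ be the sums of $\pi$ and $\pi^2$ over its states. Define

$$X(S)=\frac{\pi(S)^4}{|S|\,W(S)^2}.$$

For the whole tree, $X=d^2(G^0)^2/K$ by (7). It therefore suffices to prove, by induction on $|S|$, that

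$$E[X(S)]\le4d^3|S|^{1-2\delta}. \tag{17}$$

The Cauchy–Schwarz inequality gives $X(S)\le d^2|S|$, which settles $|S|<4d$ for any $\delta\le1/2$.

Let $|S|\ge4d$, and choose $k\in S$ such that every component of $S\setminus\{k\}$ has at most $|S|/2$ nodes. These components and $\{k\}$ partition $S$ into at most $d+1$ pieces $S_i$. The two largest components, $S_1$ and $S_2$, have at least $|S|/(2d)\ge2$ nodes each. They contain neighbors $l_1$ and $l_2$ of $k$, which are thus not leaves. Write $X_i=X(S_i)$.

*Step 1: $X$ is subadditive.* Define the probability vectors $\xi_i=X_i/\sum_jX_j$, $n_i=|S_i|/|S|$, and $w_i=W(S_i)/W(S)$. Since $\pi(S_i)=X_i^{1/4}|S_i|^{1/4}W(S_i)^{1/2}$, we have

$$X(S)=f^4\sum_iX_i,\qquad f=\sum_i\xi_i^{1/4}n_i^{1/4}w_i^{1/2},\qquad\frac{\pi(S_i)}{\pi(S)}=\frac{\xi_i^{1/4}n_i^{1/4}w_i^{1/2}}f.$$

By the inequality of arithmetic and geometric means, $f\le1$, with equality only if $\xi=n=w$. Recall that $n_1,n_2\ge1/(2d)$. By compactness, for each $\epsilon>0$ there is a $\theta<1$, depending only on $\epsilon$ and $d$, such that

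$$\Big|\log\frac{\pi(S_1)}{\pi(S_2)}-\log\frac{|S_1|}{|S_2|}\Big|\ge\epsilon\quad\Longrightarrow\quad X(S)\le\theta\sum_iX_i. \tag{18}$$

*Step 2: Exchanging two branches forces a strict loss.* Let $\mathcal F$ be the event that

- $k$ consults $l_1$ and $l_2$ in slots 1 and 2, in either order;
- each of $l_1,l_2$ consults $k$ in the slot in which $k$ consults it;
- the neighbor $\sigma_k(0)$ consults $k$ in slot 1.

This event has probability at least $\kappa$ and depends only on the lists of $k$ and its neighbors.

Observe the walk only when it is at $k$. The restriction of $\pi$ to $k$ is stationary for this observed walk. On $\mathcal F$, slot 1 is always followed by slot 2, and slot 2 by slot $3\bmod d$, whether or not an excursion intervenes. Slot 0 is followed by slot 2 with probability at least $c^2$. By *R1*,

$$\pi(k,2)\ge\pi(k,1)+c^2\pi(k,0)\ge e^\epsilon\pi(k,1)$$

for a constant $\epsilon>0$.

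Now exchange $l_1$ and $l_2$ in the list of $k$. At the same time, shift every list in the branch of the tree behind $l_i$ by the change in the slot of $l_i$. This is a measure-preserving involution of $\mathcal F$, and it leaves the observed walk unchanged.

On a branch consulted in slot $s$, the distribution $\pi$ equals $c\,\pi(k,s)$ times the expected occupation measure of an excursion into that branch. The involution only shifts these occupation measures in time. Hence, it preserves every $X_i$, while it changes $\log(\pi(S_1)/\pi(S_2))$ by at least $2\epsilon$. So, (18) applies to at least one schedule of each pair, and

$$E[X(S)]\le\sum_iE[X_i]-\frac{1-\theta}2\,E[X_1\mathbf 1_{\mathcal F}]. \tag{19}$$

*Step 3: Removing the event $\mathcal F$.* Let $\mathcal O$ be the set of states of the nodes within distance two of $k$. For $z\notin\mathcal O$, we have $\pi(z)=\sum_{x\in\mathcal O}\pi(x)\Lambda(x,z)$, where $\Lambda(x,z)$ is the expected number of visits to $z$ from $x$ before the next visit to $\mathcal O$. The kernel $\Lambda$ does not depend on the lists of $k$ and its neighbors, and $\pi\asymp\pi(k,0)$ on $\mathcal O$ by *R1*.

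Changing these lists thus changes $\pi/\pi(k,0)$ by a bounded factor everywhere, and so changes $X_1$ by a bounded factor. Conditioning on all other lists gives $E[X_1\mathbf 1_{\mathcal F}]\ge\kappa E[X_1]$.

Inserting this into (19), with $\kappa\le1$, and using the induction hypothesis and concavity, we get

$$E[X(S)]\le4d^3\Big[\sum_i|S_i|^{1-2\delta}-\kappa|S_1|^{1-2\delta}\Big]\le4d^3|S|^{1-2\delta}\Big[(d+1)^{2\delta}-\frac\kappa{2d}\Big].$$

The last bracket is at most one for sufficiently small $\delta$. This proves (17). ∎

## 4. Example

We give an exact calculation for one schedule to show the size of the effect. Take a path of $N$ spine nodes, attach a leaf to each, and attach an extra leaf at both ends. Then, $K=2N+2$, and the Metropolis rule gives every link the weight $c=1/4$. The DLMS algorithm has $G^0=K$. For random selection, (4) and (5) give

$$G^0\ge\frac{(4N+2)^2}{14N+4}\ge\frac{8N}7.$$

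Now let spine node $i$ consult its leaf in slot $i$, its left neighbor in slot $i+1$, and its right neighbor in slot $i+2$, modulo 3. The extra leaves stand in for the missing spine neighbors. Adjacent spine nodes then consult each other simultaneously.

Observe the walk at an interior spine node. The left slot is followed by the right slot, and the right slot by the leaf slot. The leaf slot is followed by the leaf, left, and right slots with probabilities $3/37$, $30/37$, and $4/37$. The stationary masses of these three slots are therefore proportional to $(37,30,34)$. On the same scale, the three states of the leaf have masses $(16,12,9)$.

Equality of the flows across each spine link makes the masses grow by the factor $34/30=17/15$ from one spine node to the next. Fix the scale so that node $N-1$ has the masses above. The same calculation gives node $N$ the masses $\frac{17}{14}(30,28,34)$. A leaf consulted in a slot of mass $a$ has the masses $\frac a{37}(16,12,9)$. Summing the geometric series in (7), we find

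$$\lim_{N\to\infty}G^0=\frac{\big(138\cdot\frac{17}2+156\cdot\frac{17}{14}\big)^2}{3\Big[3906\cdot\frac{289}{64}+\big(2840+2056\cdot\frac{481}{1369}\big)\frac{289}{196}\Big]}\approx27.03.$$

With $K=1002$ nodes, random selection has a gain of at least 571, whereas this schedule has a gain of about 27. The two MSDs differ by more than 13 dB, although the weights, the link frequencies, and the communication cost are identical.

Coordination can remove the loss. On a regular network of degree $d$, König's theorem splits the directed links into $d$ permutations of the nodes. Using them in turn gives a round-robin schedule in which every $\mathbf B_n$ is doubly stochastic, so that $G^0=K$.

## 5. Conclusion

We showed that the performance of the RC-DLMS algorithm depends on the order in which links are used, and not only on their frequencies. Random selection keeps a small-step-size gain proportional to the network size. Uncoordinated round-robin selection reduces the gain to a constant on pumping chains, which include ladders and tubes, and loses a polynomial factor on trees with a common internal degree of at least three.

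We did not optimize the constants, and the analysis covers one consulted neighbor per iteration. It remains open whether the exceptional weights in *T4*(c) actually occur, whether any chain other than the path is neutral, and whether uncoordinated schedules keep a linear gain on a square grid that grows in both directions.

## References

[1] F. S. Cattivelli and A. H. Sayed, "Diffusion LMS strategies for distributed estimation," *IEEE Trans. Signal Process.*, vol. 58, pp. 1035–1048, 2010.

[2] X. Zhao and A. H. Sayed, "Performance limits for distributed estimation over LMS adaptive networks," arXiv:1206.3728, 2012.

[3] R. Arablouei, S. Werner, K. Doğançay, and Y.-F. Huang, "Analysis of a reduced-communication diffusion LMS algorithm," arXiv:1408.5845, 2014.

[4] R. Arablouei, S. Werner, Y.-F. Huang, and K. Doğançay, "Distributed least mean-square estimation with partial diffusion," *IEEE Trans. Signal Process.*, vol. 62, no. 2, pp. 472–484, 2014.

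[5] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks — Part III: Comparison analysis," arXiv:1312.5439, 2013.

[6] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," arXiv:1111.4572, 2011.

[7] A. Olshevsky and J. N. Tsitsiklis, "Convergence speed in distributed consensus and control," arXiv:math/0612682, 2006.

[8] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic Push-Pull over time-varying digraphs," arXiv:2610.32422, 2026.

[9] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, pp. 57–265, 2002.

[10] S. Rahav, J. Horowitz, and C. Jarzynski, "Directed flow in nonadiabatic stochastic pumps," *Phys. Rev. Lett.*, vol. 101, 140602, 2008.

[11] Ya. G. Sinai, "The limiting behavior of a one-dimensional random walk in a random medium," *Theory Probab. Appl.*, vol. 27, no. 2, pp. 256–268, 1982.

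[12] A. O. Golosov, "Localization of random walks in one-dimensional random environments," *Commun. Math. Phys.*, vol. 92, no. 4, pp. 491–506, 1984.

[13] E. Bolthausen and I. Goldsheid, "Lingering random walks in random environment on a strip," arXiv:0710.5854, 2007.

[14] D. Dolgopyat and I. Goldsheid, "Central limit theorem for recurrent random walks on a strip with bounded potential," *Nonlinearity*, vol. 31, 2018.

[15] M. Giusfredi, L. Avena, and P. Politi, "Localization induced by Sinai disorder in mass-exchange models," arXiv:2610.21777, 2026.
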